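# A global model-based observer for the quadrotor with Coriolis terms and bounded axial velocity, using only inertial measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the tilt of a quadrotor from its accelerometer and rate gyro, using the complete rotor-drag model. The semi-global observer of Martin and Sarras neglects the Coriolis terms and needs a tilt bounded away from 90°. We remove both restrictions, assuming instead a known bound on the velocity along the thrust axis. With exact measurements, a time-invariant observer of dimension ten recovers the tilt on every such trajectory, without any excitation. If the thrust axis regularly spends time away from the horizontal, its gains do not vanish, and small sensor errors of size $\nu$ cause a mean-square error $O(\nu)$. No estimator has a better worst-case order, and none is robust without a bound on the axial velocity. For exact measurements and a tilt of at most 90°, a simpler observer needs no such bound and converges at the optimal worst-case rate.

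## I. Introduction

The inertial sensors are the only ones a quadrotor can count on at all times, so it matters how much of the state they determine. Martin and Salaün [1] showed that, because of rotor drag, the accelerometer measures the two velocity components in the rotor plane. Extended Kalman filters built on this fact are studied in [2], [3].

Martin and Sarras [4] gave a nonlinear observer with a convergence proof. Their result needs no excitation, but it has three limitations:

- the Coriolis terms are deleted from the model;
- the cosine of the tilt angle must stay above some $\varepsilon>0$, on which the gains depend;
- the sensors are assumed perfect.

Their simulations identify the deleted terms as the main cause of error.

The Coriolis terms involve the axial velocity $w$, which is not measured and is unobservable in hover. The filters of [5], [6] estimate $w$, and are supported by observability analyses and experiments. Global or almost global convergence is proved in [7]–[9], but with a measurement of the whole velocity vector, obtained in [7] from the rotor power. For partial velocity measurements, a local result is given in [10]. The closest work is [11], whose Riccati observer applies to the complete model and converges globally exponentially when the thrust axis moves persistently. This condition fails in hover and in steady straight flight.

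In this paper we treat the complete model with neither excitation nor an additional sensor, which to our knowledge has not been done before. The main result, Proposition 1, assumes a known bound $|w|\le W$ and gives convergence of the tilt estimate for all attitudes, flips included. If the thrust axis regularly spends time away from the horizontal, the same observer has finite memory and tolerates small sensor errors, with an error bound of optimal order. If the motion is also exciting at those times, it recovers the tilt and $w$ exponentially.

The difficulty is to have exact convergence together with finite memory. Averaging over the whole past gives convergence, but it lets gyro errors accumulate. We use the constraint that the gravity direction has unit norm to produce a virtual measurement of $w$. We then add a correction whose dissipation controls the tilt error, however weak the excitation. As in [4], the estimates live in a linear space and the constraint enters through feedback.

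Section II presents the model, and Section III the observer and its proof. Section IV treats unbounded axial velocity and proves the lower bounds. Section V discusses tuning.

## II. Models

### A. The drag-force-enhanced model of [1]

In body axes, let $V=(u,v,w)$ be the velocity, $\omega=(p,q,r)$ the angular velocity, and $\eta$ the direction of gravity. The model is

$$
\dot V=V\times\omega+g\eta+a,\qquad \dot\eta=\eta\times\omega,\qquad |\eta|=1, \tag{1}
$$

where $a=(-cu,-cv,-T/m)$ is the specific acceleration. Here $T$ is the thrust, $m$ the mass, and $c(t)>0$ the known drag coefficient. We regard $\omega,T,c$ as independent piecewise continuous inputs. The sensors give $\omega$ and $a$, hence also

$$
y:=-(a_1,a_2,0)/c=(u,v,0).
$$

The unknowns are therefore $\eta$ and $w$. We write $e_3=(0,0,1)$ and $x_+=\max(x,0)$. The rotation from body to Earth axes is denoted by $R$.

### B. The design model

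In [4] the term $V\times\omega$ is dropped, so that $\eta_1,\eta_2$ are functions of $y$ and $\dot y$. Our design model is (1) itself. Differentiating $y$ now gives only $g\eta_1-wq$ and $g\eta_2+wp$. Moreover, when $p=q=0$, adding a constant to $w$ changes no measurement.

An observer may be fed with piecewise continuous signals $\omega_m,a_m,y_m$ in place of $\omega,a,y$, where $y_m\cdot e_3=0$. In fixed units, we say that they have *error level* $\nu$ if at all times

$$
|\omega_m-\omega|,\quad |V\times(\omega_m-\omega)|,\quad |a_m-a|,\quad |y_m-y|\ \le\ \nu .
$$

At bounded speed, this covers biases, bounded noises and errors on $c$.

For a vector $X$, set $DX:=\dot X-X\times\omega_m$. Then $\frac{d}{dt}(X_1\cdot X_2)=DX_1\cdot X_2+X_1\cdot DX_2$. With exact measurements,

$$
DV=g\eta+a,\qquad D\eta=0,\qquad \tfrac{d}{dt}(RX)=R\,DX .
$$

## III. A global observer

Let $W>0$ be a known bound on $|w|$. Choose constants

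$$
0<\varepsilon\le0.9,\qquad k>0,\qquad \kappa:=\frac{8W}{\varepsilon^2},\qquad \tau\ge\frac{16\kappa}{g}. \tag{2}
$$

The observer has states $Z,\beta,\hat\eta\in\mathbb R^3$ and $\ell\in\mathbb R$, and reads

$$
\begin{aligned}
\dot Z&=Z\times\omega+a+\frac{\chi}{\tau}\Bigl(\ell\check\eta+\kappa(\beta\cdot\check\eta-\varepsilon)\beta\Bigr),\\
\dot\beta&=\beta\times\omega+\frac{\chi}{\tau}\Bigl(\frac{\varepsilon}{\check\eta_3}e_3-\beta\Bigr),\\
\dot\ell&=g-\frac{\chi}{\tau}\ell,\\
\dot{\hat\eta}&=\hat\eta\times\omega+k\chi(\check\eta-\hat\eta)+k(\Pi\hat\eta-\hat\eta),
\end{aligned} \tag{3}
$$

where

$$
\begin{aligned}
\chi&:=\min\Bigl\{1,\ \frac{(|Z_3|-\varepsilon\ell-W)_+}{W}\Bigr\},\\
\check w&:=\operatorname{sat}\Bigl(Z_3-\operatorname{sign}(Z_3)\sqrt{\bigl(\ell^2-(y_1-Z_1)^2-(y_2-Z_2)^2\bigr)_+}\Bigr),\\
\check\eta&:=\frac{y+\check we_3-Z}{\ell}.
\end{aligned}
$$

Here $\operatorname{sat}$ is the projection onto $[-W,W]$, and $\Pi$ is the projection onto the closed ball $\mathcal B$ of center $(y-Z)/\ell$ and radius $4W/\ell$. Terms multiplied by $\chi$ are zero when $\chi=0$. The estimates are $\hat\eta$ and $\hat w:=Z_3+\ell\hat\eta_3$.

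On the support of $\chi$ we have $|Z_3|\ge\varepsilon\ell+W$. There, $|\check\eta_3|\ge\varepsilon$, and the saturation is active near every point where the square root vanishes. Thus (3) is locally Lipschitz. Its state space is the forward invariant set $\{|\beta|\le1,\ \ell\ge g\tau\}$.

Convergence will need no condition on the attitude. For the finer properties, define

$$
\mathcal G:=\{t\ge0:\ |\eta_3(t)|\ge1.1\,\varepsilon\},\qquad \mathcal G_t:=\mathcal G\cap[t,t+T_0],
$$

and consider the following conditions, with constants $T_0,\mu>0$.

- **(R)** For all $t\ge0$, the set $\mathcal G_t$ has measure at least $\mu$.
- **(E)** For all $t\ge0$ and $x\in\mathbb R^3$, $\ \int_{\mathcal G_t}|R(s)e_3\times x|^2ds\ge\mu|x|^2$.

Condition (R) requires no motion: it holds in hover, and it allows repeated flips. Condition (E) is an excitation condition, and it implies (R).

**Proposition 1.** *Assume (2). Consider any trajectory of (1) with $|w(t)|\le W$ for all $t\ge0$, and any initial condition of (3) in its state space.*

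1. *With exact measurements, $\hat\eta(t)-\eta(t)\to0$.*
2. *Assume (R). For every $M>0$ there are $C,\nu_0>0$, depending only on $M,T_0,\mu,W,g$ and the constants (2), with the following property. If $|Z(0)-V(0)|+\ell(0)+|\hat\eta(0)|\le M$ and the error level is $\nu\in[0,\nu_0]$, then $\ell\le C$ at all times, $\chi=1$ on $\mathcal G\cap[C,\infty)$, and*
$$
\int_0^t|\hat\eta-\eta|^2ds\le C(1+\nu t)\qquad\text{for all }t\ge0. \tag{4}
$$
3. *Under (E) and with exact measurements, $\hat\eta-\eta$ and $\hat w-w$ tend to zero exponentially.*

**Remark 1.** In contrast with [4], $\varepsilon$ does not restrict the trajectories on which the observer converges. If $|\eta_3|\ge1.1\varepsilon$ at all times, then $\chi=1$ after a finite time and $\ell\to g\tau$, so the gains tend to nonzero constants. No uniform rate is claimed in part 1, whereas (4) is uniform over the trajectories satisfying (R).

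*Proof.* Choose the units of time and velocity so that $\tau=g=1$. Then

$$
\ell\ge1,\qquad \kappa\le\tfrac1{16},\qquad W\le\varepsilon^2/128 .
$$

The measurements are exact except in Step 4. Define the error variables

$$
\zeta:=Z-V+\ell\eta,\qquad \vartheta:=\beta\cdot\eta-\varepsilon,\qquad E:=\hat\eta-\eta .
$$

When $\chi>0$, define also

$$
z:=\check\eta-\eta,\qquad \tilde w:=\check w-w,\qquad \rho:=\varepsilon/\check\eta_3,\qquad \sigma:=\kappa(\beta\cdot z+\vartheta).
$$

We have $|\tilde w|\le2W$, $|\rho|\le1$, and

$$
\ell z=\tilde we_3-\zeta. \tag{5}
$$

The derivatives $D\zeta$, $D\beta$ and $\dot\vartheta$ all contain the factor $\chi$. We denote by a prime what remains once this factor is removed, so that $D\zeta=\chi\zeta'$, and so on. The error system reads

$$
\zeta'=\ell z+\sigma\beta,\qquad \beta'=\rho e_3-\beta,\qquad \vartheta'=-\vartheta-\rho z_3, \tag{6}
$$

$$
DE=-k(1+\chi)E+k\chi z+k(\Pi\hat\eta-\eta). \tag{7}
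$$

Set $S(t):=\int_0^t\chi\,ds$. From $\dot\ell=1-\chi\ell$ we get

$$
te^{-S(t)}\le\ell(t)\le\ell(0)+t. \tag{8}
$$

*Step 1: an a priori bound.* By (5), $|z|\le|\zeta|+2W$. Hence (5) and (6) give, almost everywhere,

$$
|\zeta|'\le-\tfrac{15}{16}|\zeta|+\tfrac1{16}|\vartheta|+\tfrac{17}{8}W,\qquad
|\vartheta|'\le|\zeta|-|\vartheta|+2W .
$$

Both right-hand sides vanish at $(|\zeta|,|\vartheta|)=(\frac{18}7W,\frac{32}7W)$. Set

$$
U_1:=\bigl(|\zeta|-\tfrac{18}7W\bigr)_+,\qquad U_2:=\bigl(|\vartheta|-\tfrac{32}7W\bigr)_+,\qquad U:=U_1+\tfrac14U_2 .
$$

Then $U'\le-\frac{11}{16}U_1-\frac3{16}U_2$, so

$$
\dot U\le-\tfrac12\chi U. \tag{9}
$$

In particular $\zeta$ is bounded. The distance from $\eta$ to the center of $\mathcal B$ is $|\zeta+we_3|/\ell$, and therefore

$$
\chi|z|+|\Pi\hat\eta-\eta|\le\frac{2|\zeta|+7W}{\ell}. \tag{10}
$$

By (7), $E$ is bounded too, and the solution exists for all $t\ge0$. Finally, $U\le W/3$ implies

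$$
|\zeta|\le2.91\,W,\qquad |\vartheta|\le6W,\qquad \eta\in\mathcal B. \tag{11}
$$

*Step 2: a Lyapunov function.* Assume $U\le W/3$ and $\chi>0$. We first show that

$$
\tilde w\,\check\eta_3\,(|\check\eta|^2-1)\le0. \tag{12}
$$

Suppose $Z_3<0$, so that $\check\eta_3>0$; the other case is symmetric. There are three possibilities for the argument of $\operatorname{sat}$.

- If it lies in $[-W,W]$, then $|\check\eta|=1$.
- If it exceeds $W$, then $\tilde w\ge0$ and $|\check\eta|<1$.
- If it is below $-W$, then $\tilde w\le0$ and $|\check\eta|>1$.

This proves (12). Since $|z|\le5W<\varepsilon\le|\check\eta_3|$, the numbers $\eta_3$ and $\check\eta_3$ have the same sign. Using $2z\cdot\eta=|\check\eta|^2-1-|z|^2$, we obtain

$$
\tilde w\,\eta_3\,(z\cdot\eta)\le W|z|^2. \tag{13}
$$

Now introduce

$$
h:=\frac{\zeta\cdot\eta}{\varepsilon},\qquad H:=h+\kappa\vartheta,\qquad \xi:=\zeta-h\beta,
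$$

$$
\Gamma:=\frac{\ell\,z\cdot\eta}{\varepsilon},\qquad f:=h\beta'-\ell z,\qquad Y:=\sqrt\ell\,|z|\ge|z| .
$$

From (5) and $\rho\check\eta_3=\varepsilon$,

$$
h=\frac{\tilde w\eta_3}{\varepsilon}-\Gamma,\qquad
\xi-f=(\tilde w-\rho h)e_3=\rho\Bigl(\Gamma+\frac{\tilde wz_3}{\varepsilon}\Bigr)e_3. \tag{14}
$$

From (6), $h'=\Gamma+\sigma+\sigma\vartheta/\varepsilon$ and $\sigma+\kappa\vartheta'=-\kappa\beta'\cdot z$. Hence

$$
H'=\Gamma-\kappa\beta'\cdot z+\frac{\sigma\vartheta}{\varepsilon},\qquad
\xi'=-f-\Bigl(\Gamma+\frac{\sigma\vartheta}{\varepsilon}\Bigr)\beta .
$$

Consider the function

$$
L:=\frac{H^2}{2\kappa}+\frac{|\xi|^2}{2}+\frac{\vartheta^2}{4}.
$$

Since $|\beta|\le1$, it lies between two positive constant multiples of $|\zeta|^2+\vartheta^2$. We have $L'=I_1+\dots+I_5$, where

$$
I_1:=-h\beta'\cdot z-\xi\cdot f,\qquad I_2:=\frac{H\Gamma}{\kappa},\qquad
I_3:=-\kappa\vartheta\,\beta'\cdot z+\frac{H\sigma\vartheta}{\kappa\varepsilon},
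$$

$$
I_4:=-\Bigl(\Gamma+\frac{\sigma\vartheta}{\varepsilon}\Bigr)\beta\cdot\xi,\qquad I_5:=\frac{\vartheta\vartheta'}{2}.
$$

For $I_1$, notice that

$$
-h\beta'\cdot z=-f\cdot z-Y^2\le\tfrac12|f|^2-\tfrac12Y^2,\qquad
-\xi\cdot f=\tfrac12\bigl(|\xi-f|^2-|\xi|^2-|f|^2\bigr).
$$

The terms in $|f|^2$ cancel. By (14), $|\xi-f|\le|\Gamma|+Y/64$, so

$$
I_1\le-\tfrac12Y^2-\tfrac12|\xi|^2+\Gamma^2+\tfrac1{4096}Y^2 .
$$

For $I_2$, (13), (14) and $\kappa\varepsilon^2=8W$ give

$$
I_2=\frac{\ell\,\tilde w\eta_3(z\cdot\eta)}{\kappa\varepsilon^2}-\frac{\Gamma^2}{\kappa}+\vartheta\Gamma
\le\tfrac18Y^2-16\Gamma^2+|\vartheta||\Gamma| .
$$

Next, $|\beta'|\le2$ and $|\sigma|\le\kappa(Y+|\vartheta|)$. By (11), $|H|/\varepsilon\le4W/\varepsilon^2\le\frac1{32}$ and $\kappa|\vartheta|/\varepsilon\le\frac1{300}$. Therefore

$$
\begin{aligned}
I_3&\le\tfrac18|\vartheta|Y+\tfrac1{32}(Y+|\vartheta|)|\vartheta|\le\tfrac5{64}Y^2+\tfrac7{64}\vartheta^2,\\
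I_4&\le|\Gamma||\xi|+\tfrac1{600}\bigl(Y^2+\vartheta^2+2|\xi|^2\bigr),\\
I_5&\le\tfrac14(Y^2-\vartheta^2).
\end{aligned}
$$

The terms containing $\Gamma$ add up to

$$
-15\Gamma^2+|\Gamma|(|\vartheta|+|\xi|)\le\tfrac1{30}(\vartheta^2+|\xi|^2).
$$

The resulting coefficients of $Y^2$, $\vartheta^2$ and $|\xi|^2$ are smaller than $-0.044$, $-0.10$ and $-0.46$. Thus, whenever $U\le W/3$,

$$
\dot L\le-\frac{\chi}{25}\bigl(Y^2+\vartheta^2+|\xi|^2\bigr). \tag{15}
$$

In the same region $\eta\in\mathcal B$, so $E\cdot(\Pi\hat\eta-\hat\eta)\le0$ and

$$
\tfrac{d}{dt}|E|^2\le k\chi\bigl(|z|^2-|E|^2\bigr). \tag{16}
$$

*Step 3: proof of part 1.* If $S$ is bounded, then $\ell\to\infty$ by (8). By (10), the forcing terms in (7) tend to zero, so $E\to0$.

If $S\to\infty$, then (9) gives $U\le W/3$ after a finite time, and (15) gives $\int_0^\infty\chi|z|^2ds<\infty$. By (16), for $t_1$ large and $t\ge t_1$,

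$$
|E(t)|^2\le e^{-k(S(t)-S(t_1))}|E(t_1)|^2+k\int_{t_1}^\infty\chi|z|^2ds .
$$

Letting $t\to\infty$ and then $t_1\to\infty$ yields $E\to0$.

*Step 4: proof of part 2.* With error level $\nu$, we have $|D\eta|\le\nu$ and $|DV-\eta-a_m|\le2\nu$. Hence (5), (7), (10) and the equation for $\dot\vartheta$ acquire an additive term $O(\nu)$. The equation for $D\zeta$ acquires a term $O(\ell\nu)$. Inequality (9) becomes

$$
\dot U\le-\tfrac12\chi U+C_0\ell\nu, \tag{17}
$$

with a numerical constant $C_0$.

For $t\in\mathcal G$ we have $|Z_3|\ge1.1\varepsilon\ell-W-|\zeta|$. Since $3W+|\zeta|\le6W+U\le\varepsilon/20+U$, it follows that

$$
t\in\mathcal G\ \text{ and }\ U\le\varepsilon\ell/20\quad\Longrightarrow\quad\chi=1. \tag{18}
$$

Enlarge $M$ so that $U(0)\le M$. Choose $S_*>0$ with $Me^{-S_*/2}\le W/12$, and set

$$
t_1:=20e^{S_*}(M+W)/\varepsilon,\qquad t_*:=t_1+T_0(1+S_*/\mu).
$$

Take $\nu_0$ with $C_0(M+t_*)t_*\nu_0\le W/12$. Then (8) and (17) give $U\le Me^{-S/2}+W/12$ on $[0,t_*]$.

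Suppose $S(t_*)<S_*$. By (8), $U\le M+W\le\varepsilon\ell/20$ on $[t_1,t_*]$. Then (18) and (R) force $S(t_*)\ge S_*$, a contradiction. Therefore $S(t_*)\ge S_*$ and $U(t_*)\le W/6$.

After $t_*$, and as long as $U\le W/3$, (18) gives $\chi=1$ on $\mathcal G$. Hence

$$
S(t)-S(s)\ge\mu(t-s)/T_0-\mu,\qquad t\ge s\ge t_*. \tag{19}
$$

It follows that $\ell\le M+t_*+e^\mu T_0/\mu$, and then from (17) that $U\le W/6+C\nu$. Here and below, $C$ denotes constants with the dependence stated in the proposition. After reducing $\nu_0$, the value $W/3$ is never reached, so these bounds hold for all $t\ge t_*$. If also $\nu_0\le0.09W$, then (11) and $|z|\le5W$ remain true.

Inequalities (12) and (13) are unaffected by the measurement errors, since their proof works for any value of $y_m$. The other identities of Step 2 hold up to $O(\nu)$, and all the quantities in them are bounded. By (7) and (10), $|E|\le C$ for all $t\ge0$. So, for $t\ge t_*$, (15) and (16) hold with $C\nu$ added on the right.

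Integrating the first of these gives $\int_{t_*}^t\chi|z|^2ds\le C(1+\nu t)$. The second, together with (19), gives

$$
|E(t)|^2\le Ce^{-\lambda(t-t_*)}+C\int_{t_*}^te^{-\lambda(t-s)}\bigl(\chi|z|^2+\nu\bigr)ds,\qquad \lambda:=k\mu/T_0 .
$$

Integrating in $t$ proves (4).

*Step 5: proof of part 3.* Apply Step 4 with $\nu=0$, and let $t\ge t_*$. Set

$$
\Lambda:=25L+\frac{|E|^2}{2k},\qquad Q:=Y^2+\vartheta^2+|E|^2,\qquad J:=\int_t^{t+T_0}\chi Q\,ds .
$$

By (15) and (16), $\dot\Lambda\le-\chi Q/2$, so $J\le2(\Lambda(t)-\Lambda(t+T_0))$.

Since $\ell$ is bounded, $|D\zeta|\le C\chi\sqrt Q$. Hence $R\zeta$ varies by at most $C\sqrt J$ on $[t,t+T_0]$. On $\mathcal G_t$ we have $\chi=1$ and, by (5),

$$
|Re_3\times R\zeta|=\ell\,|e_3\times z|\le C\sqrt Q .
$$

Applying (E) to $x=R(s)\zeta(s)$ therefore gives $|\zeta(s)|^2\le CJ$ for every $s\in[t,t+T_0]$.

On $\mathcal G_t$ we also have $\Lambda\le C(|\zeta|^2+Q)$. Integrating over $\mathcal G_t$, and using that $\Lambda$ is nonincreasing, we get

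$$
\mu\Lambda(t+T_0)\le CJ\le2C\bigl(\Lambda(t)-\Lambda(t+T_0)\bigr).
$$

So $\Lambda$ decays exponentially. The same then holds for $\zeta$, $E$ and $\hat w-w=\zeta_3+\ell E_3$. ∎

**Remark 2.** Part 3 shows that nothing has to be retuned when excitation is present. Exponential convergence under excitation is known from [11], where the integral in (E) is taken over the whole window. The new statements are parts 1 and 2.

**Remark 3.** The state $Z$ estimates $V-\ell\eta$. With constant $\ell$, such combinations are used in [4], [8], [9], and filtering a first tilt estimate by a second stage is also done in [9]. The state $\beta$ is modeled on the sensitivity filters of adaptive observers [12], [13].

Its role is as follows. Without it, and when $|\check\eta|=1$, one has $(\zeta\cdot\eta)'=-\ell|z|^2/2$. The vertical velocity error can then only decrease, which corrects it for one sign and worsens it for the other. The term $-\kappa\beta'\cdot z$ in $H'$ acts on both signs, and produces the term $-Y^2/2$ in $I_1$.

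## IV. Unbounded axial velocity and lower bounds

### A. An observer without a bound on $w$

With exact measurements, the bound on $w$ can be dropped if the memory is allowed to grow. Take

$$
\dot Z=Z\times\omega+a,\qquad \dot\ell=g,\qquad \ell(0)\ge0. \tag{20}
$$

Let $(\hat\eta_1,\hat\eta_2)$ be the projection of $(u-Z_1,v-Z_2)/\ell$ onto the unit disk, and set $\hat\eta_3:=\sqrt{1-\hat\eta_1^2-\hat\eta_2^2}$.

**Proposition 2.** *Consider any trajectory of (1), with exact measurements, and any initial condition of (20). Set*

$$
\varrho(t):=\frac{|Z(0)-V(0)+\ell(0)\eta(0)|}{\ell(0)+gt}.
$$

*At every time $t>0$ such that $\eta_3(t)\ge0$,*

$$
|\hat\eta-\eta|\le\sqrt{2\varrho},\qquad\text{and}\qquad
|\hat\eta-\eta|\le\frac{\varrho}{\eta_3-\sqrt{\varrho/2}}\quad\text{if }\eta_3>\sqrt{\varrho/2}.
$$

The assumption on the trajectory is weaker than in [4], and there is no gain to tune. For $Z(0)=y(0)$ and $\ell(0)=0$, we have $\varrho=|w(0)|/(gt)$.

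*Proof.* Here $D\zeta=0$, so $|\zeta|$ is constant. Since the projection is nonexpansive, $|(E_1,E_2)|\le\varrho$.

Both $\hat\eta$ and $\eta$ are unit vectors, so $|E|^2=2\hat\eta\cdot E=-2\eta\cdot E$. Using the first expression if $E_3\le0$, and the second otherwise, gives $|E|^2\le2\varrho$.

Finally, $E$ is orthogonal to $n:=\hat\eta+\eta$, so $|E_3|n_3\le\varrho\,|(n_1,n_2)|$. Hence $|E|n_3\le\varrho|n|\le2\varrho$, while $n_3\ge2\eta_3-\sqrt{2\varrho}$. ∎

### B. Lower bounds

An *estimator* is any rule that computes $\hat\eta(t)$ from the measurements on $[0,t]$.

**Proposition 3.** *Let $c>0$ be constant, $W>0$ and $\bar\theta\in(0,\pi/2]$. Consider the trajectories of (1) with $\eta_3\ge\cos\bar\theta$ at all times, and any estimator.*

1. *With exact measurements, the worst error at time $t$ over the trajectories with $|w|\le W$ is at least $(2\sin\bar\theta+o(1))W/(gt)$ as $t\to\infty$.*
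2. *If only $|w(0)|\le W$ is required, it is at least $(1+o(1))W/(gt\cos\bar\theta)$ for $\pi/4<\bar\theta<\pi/2$. For $\bar\theta=\pi/2$ and $t\ge2W/g$, it is at least $\sqrt{W/(gt)}$.*
3. *Let $\delta>0$. There is a trajectory with $|w|\le W$ and $|y|\le2g/c$, measured with gyro error at most $\delta$, accelerometer error at most $2g\delta/c$ and $y_m=y$, on which*
$$
\limsup_{t\to\infty}\frac1t\int_0^t|\hat\eta-\eta|^2ds\ \ge\ \min\Bigl\{\frac12\sin^2\frac{\bar\theta}2,\ \frac{W\delta}{4g}\sin\frac{\bar\theta}2\Bigr\}.
$$

**Remark 4.** Part 1 rules out a uniform exponential rate without excitation. By parts 1 and 2, the rates of Proposition 2 are optimal. Its leading constant is exact for $\pi/4<\bar\theta<\pi/2$, and within a factor $\sqrt2$ for $\bar\theta=\pi/2$.

Part 3, with $\cos\bar\theta=1.1\varepsilon$, shows that $\nu$ cannot be replaced by $o(\nu)$ in (4). Letting $W\to\infty$ shows that, without a bound on $w$, arbitrarily small sensor errors can cause an error of fixed size. The method of proof, two signals with the same measurements, is classical for differentiators; see e.g. [14].

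*Proof.* Let $w_0>0$, and let $F$ be a $C^2$ function of time with $w_0|\dot F|<g$. Set

$$
\theta:=\arctan F,\qquad \alpha:=\arcsin(w_0\dot F/g),\qquad x:=w_0/\cos\theta .
$$

Then $x\dot\theta=g\cos\theta\sin\alpha$ and $\dot x=g\sin\theta\sin\alpha$. Let $u$ solve

$$
\dot u=-cu+x\dot\alpha-g\sin\theta\cos\alpha,\qquad u(0)=0 .
$$

Substitution shows that both choices of sign in

$$
V^\pm=(u,0,\pm x),\qquad \eta^\pm=\bigl(-\sin(\theta\mp\alpha),0,\cos(\theta\mp\alpha)\bigr),
$$

$$
\omega^\pm=(0,\dot\theta\mp\dot\alpha,0),\qquad T^\pm/m=g\cos\theta\cos\alpha+u(\dot\theta\mp\dot\alpha)
$$

give a solution of (1).

Feed the estimator with the mean of the two sets of measurements. For either solution, $y$ is exact, the gyro error is $|\dot\alpha|$, and the accelerometer error is $|u\dot\alpha|$. Since $|\eta^+-\eta^-|=2|\sin\alpha|$,

$$
|\hat\eta-\eta^+|^2+|\hat\eta-\eta^-|^2\ge2\sin^2\alpha. \tag{21}
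$$

For parts 1 and 2, let $F$ go affinely from $-\tan\phi_0$ to $\tan\phi_1$ on $[0,t]$, and take $w_0=W\cos\phi_0$. Then $\alpha$ is constant, so the measurements are exact. Moreover $|w(0)|=W$ and

$$
gt\sin\alpha=W\,\frac{\sin(\phi_0+\phi_1)}{\cos\phi_1}.
$$

The attitude constraint holds if $0\le\phi_0\le\phi_1=\bar\theta-\alpha$. After time $t$, continue with $\omega=0$ and $T=mg\eta_3$, which keeps $w$ and $\eta$ constant. By (21), one of the two errors at time $t$ is at least $\sin\alpha$.

The choice $\phi_0=\phi_1$ gives $|w|\le W$ and $gt\sin\alpha=2W\sin(\bar\theta-\alpha)$. Solving for $\alpha$ proves part 1.

The choice $\phi_0=\pi/2-\phi_1$ is admissible when $\alpha\le\bar\theta-\pi/4$. It gives $\sin\alpha\cos(\bar\theta-\alpha)=W/(gt)$, and solving for $\alpha$ proves part 2.

For part 3, let $\phi:=\bar\theta/2$, $w_0:=W\cos\phi$ and $F:=\tan\phi\,\sin\Omega t$. Then $x\le W$ and $\sin\alpha=A\cos\Omega t$, where $A=W\Omega\sin\phi/g$. Choose $\Omega>0$ so that

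$$
A^2=\min\bigl\{\sin^2\phi,\ W\delta\sin\phi/(2g)\bigr\}.
$$

Then $|\theta|,|\alpha|\le\phi$, and

$$
|\dot\alpha|\le\frac{\sqrt2\,gA^2}{W\sin\phi}\le\min\{\delta,\ g/W\}.
$$

It follows that $|u|\le2g/c$. The right-hand side of (21) has mean $A^2$, so one of the two solutions has upper mean-square error at least $A^2/2$. ∎

In these examples the thrust is nonnegative as soon as $t$ is large (parts 1 and 2) or $\delta/W$ is small (part 3). Indeed $\dot\theta=\dot F\cos^2\theta$, $u$ is bounded, and $\dot F$ and $\dot\alpha$ are then small.

## V. Local behavior and gain tuning

Condition (2) makes the observer slow. For $W=2$ m/s and $\varepsilon=0.7$, it requires $\tau$ of about 54 s or more. We have not optimized the numerical constants.

Fast local dynamics, and filtered estimates of $u$ and $v$, are obtained by feeding $\hat w$ to the linear observer of [8]:

$$
\begin{aligned}
\dot{\bar V}&=\bar V\times\omega+g\bar\eta+a-(k_1+k_2)(\bar V-y-\hat we_3),\\
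\dot{\bar\eta}&=\bar\eta\times\omega-\frac{k_1k_2}{g}(\bar V-y-\hat we_3).
\end{aligned} \tag{22}
$$

In hover, $\omega=0$ and the errors on $(u,\eta_1)$ and $(v,\eta_2)$ do not depend on $\hat w$. They obey two decoupled linear systems with eigenvalues $-k_1$ and $-k_2$. These can be placed freely, whereas the gains in [4] must exceed thresholds depending on $\varepsilon$.

**Proposition 4.** *In the setting of Proposition 1, assume exact measurements and $|\eta_3|\ge1.1\varepsilon$ at all times. For all $k_1,k_2>0$ and every initial condition of (22), $\bar\eta-\eta\to0$. If $p$ and $q$ are bounded, then also $\bar V_1-u\to0$ and $\bar V_2-v\to0$.*

*Proof.* By Proposition 1, $\ell$ is bounded and $\chi=1$ after a finite time. From then on, set $X:=\bar V-V-\zeta$ and

$$
N:=(\hat w-w)e_3-\zeta=\ell\,(z_1,z_2,E_3).
$$

Then

$$
DX=g(\bar\eta-\eta)-(k_1+k_2)(X-N)-D\zeta,\qquad
D(\bar\eta-\eta)=-\frac{k_1k_2}{g}(X-N).
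$$

In Earth axes this is a stable time-invariant linear system. Its inputs $N$ and $D\zeta$ are square integrable by (4), (6) and (15). Hence $X\to0$ and $\bar\eta-\eta\to0$.

By (5), $\zeta_1^2+\zeta_2^2$ is integrable. Its derivative is bounded when $p$ and $q$ are, so it tends to zero by Barbalat's lemma. Since $\bar V-V=X+\zeta$, this gives the second claim. ∎

## VI. Conclusion

The Coriolis terms need not be neglected to estimate the tilt of a quadrotor from inertial measurements. Given a bound on the axial velocity and exact measurements, one time-invariant observer converges for all attitudes without excitation. When the thrust axis regularly spends time away from the horizontal, its mean-square error under small sensor errors has the best possible order. The results are theoretical: no simulation or flight test is reported, and sensor biases are tolerated but not estimated.
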